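# The Breaking Point of Symmetry Discovery: A Sharp Threshold for Group Recovery from Invariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly how far from invariant a Power-Spectral Network can be before its weights stop identifying its group of symmetries. If the normalized contrastive loss is at most $\frac14-\frac1{2\pi}\approx0.0908$, the weights determine the group up to isomorphism. This holds for every finite group, commutative or not. No larger constant is valid: we construct unitary weights that are equally invariant to two non-isomorphic groups, with loss converging to this value. For every order $n\ge100$ divisible by $4$, the construction is exactly optimal. By comparison, the recovery theorem of Marchetti, Hillar, Kragic and Sanborn covers unitary weights only when their loss is below $1/(2n^2)$. The main ingredient is an optimal bound on the angles between the group algebras of non-isomorphic regular permutation groups.

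**Keywords:** Invariant neural networks, symmetry discovery, lower bounds, distances between groups

## 1. Introduction and Related Work

A network trained to ignore a symmetry can end up encoding it. Sanborn et al. (2023) observed that the multiplication table of an unknown group can be read off the weights of a Bispectral Network. Marchetti et al. (2024) explained this by proving that, for a broad class of models, exact invariance forces the weights to be harmonics of the group. Later work has derived harmonic features from training dynamics on group composition tasks (Marchetti et al., 2026; He et al., 2026). Other work recovers groups from exactly invariant targets (Soleymani et al., 2026) or from Gram matrices of orbits (Bodmann and Sabnam, 2026).

Trained networks, however, are only approximately invariant. Marchetti et al. (2024, Section 3.3) show that their recovery procedure survives a small error, but the error allowed shrinks as the group grows. For unitary weights and a group of order $n$, their hypothesis forces a relative error below $1/(\sqrt2\,n)$. It is thus natural to ask how far their theorem can be pushed if any recovery procedure is allowed. The obstruction is a set of weights that is nearly invariant to two non-isomorphic groups at once. In this work, we find the smallest loss at which such weights exist.

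The closest earlier results concern the Hamming distance between multiplication tables; see Vojtěchovský and Wanless (2012) for an overview. Drápal (1992) proved that tables of non-isomorphic groups differ in at least $1/9$ of their entries, and later obtained $1/4$ for $2$-groups (Drápal, 2000). Ivanyos et al. (2012) deduced the optimal general constant $2/9$ from the homomorphism test of Ben-Or et al. (2008). Combined with our Proposition 7, their theorem gives recovery up to loss $0.059$. It does not give the true threshold, which is governed by a trace norm and has different extremal groups.

We borrow several ideas from this literature. Lemma 14 is the classical rounding argument of Drápal (1992). Lemma 15 adapts the exchange of left and right translations used by Ben-Or et al. (2008). The two groups in our example are an instance of the cyclic construction of Drápal (2003), and Lemma 18 is related to the study of tables sharing half of their rows and columns by Drápal and Zhukavets (2003). Bounding a trace norm through second and fourth moments is a standard method in the theory of graph energy (Li et al., 2012).

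### 1.1 Overview of Results

We measure invariance by the contrastive loss on which Marchetti et al. (2024) train their networks. It is scaled so that, for unitary weights, pairs of unrelated inputs would score $1$.

**Informal Theorem 1** (Theorem 8 and Corollary 11). *If a Power-Spectral Network has loss at most $\frac14-\frac1{2\pi}$ with respect to a finite group $G$, then its weights determine $G$ up to isomorphism.*

**Informal Theorem 2** (Theorem 10). *For any larger constant, some network with unitary weights has loss below that constant with respect to two non-isomorphic commutative groups.*

The weights in the second statement form a discrete Fourier transform in which every other sampling point is displaced by half a step. Both statements have counterparts that involve only the weights, and so apply to any architecture with unitary weights. In that setting, a relative error of $0.301$ always allows recovery, while $0.316$ does not.

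## 2. Mathematical Background

Throughout, $S$ is a set with $n$ elements, and expectations over finite sets are uniform.

### 2.1 Regular Groups

**Definition 3.** *A group $G$ of permutations of $S$ is* regular *if for all $s,s'\in S$ exactly one $g\in G$ satisfies $gs=s'$.*

Once an identity element of $S$ is chosen, a regular group is the same as a group multiplication table on $S$, acting by left translations. The right translations form the centralizer $G'$ of $G$, which is regular and isomorphic to $G$.

For two maps defined on $S$, let $\Delta(g,h)$ be the fraction of points at which they differ. On permutations, this metric is invariant under inversion and under multiplication on either side. Distinct elements of a regular group are at distance $1$. We write $\Delta(g,H)=\min_{h\in H}\Delta(g,h)$.

We identify permutations with their matrices on $\mathbb C^S$, and equip operators with the scalar product $\langle B,C\rangle_\tau=\frac1n\operatorname{tr}(B^\dagger C)$. Then $\langle g,h\rangle_\tau=1-\Delta(g,h)$. The group $G'$ is an orthonormal basis of the operators commuting with $G$, and the orthogonal projection onto that space is
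$$\Pi_G(C)=\mathbb E_{g\in G}\;g^{-1}Cg.$$

### 2.2 Power-Spectral Networks

Fix any positive integers $d_1,\dots,d_k$ with $\sum_id_i^2=n$. The *weights* are maps $W_i\colon S\to\mathbb C^{d_i\times d_i}$. They define a linear map $W\colon\mathbb C^S\to\bigoplus_i\mathbb C^{d_i\times d_i}$ by $W_i(x)=\sum_sx_sW_i(s)$. As in Marchetti et al. (2024), the $i$-th summand carries the norm $\|Z\|^2=d_i\operatorname{tr}(Z^\dagger Z)$, and the network computes
$$\varphi_i(W,x)=W_i(x)\,W_i(x)^\dagger.$$
We call $W$ *unitary* if $W^\dagger W=nI$, and *admissible* if $W^\dagger W\succeq nI$. Every invertible $W$ becomes admissible after rescaling.

**Definition 4.** *Let $x\in\mathbb C^S$ have independent standard complex Gaussian entries, with $\mathbb E|x_s|^2=1$. The* loss *of $W$ with respect to a regular group $G$ is*
$$\ell(W,G)=\frac1{2n^3}\;\mathbb E_x\,\mathbb E_{g\in G}\sum_i\|\varphi_i(W,x)-\varphi_i(W,gx)\|^2.$$

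Up to scale, this is the population value of the invariance term in the training objective of Marchetti et al. (2024). For unitary $W$, replacing $gx$ by an independent copy of $x$ gives exactly $1$ (see Appendix A.2).

### 2.3 The Trace Norm

The *trace norm* $\|M\|_*$ is the sum of the singular values of $M$. It is at most the sum of the Euclidean norms of the rows, and hence at most the sum of the absolute values of the entries.

We also use the maximum principle of Fan (1949). If $P$ is self-adjoint and $C_1,\dots,C_n$ are orthonormal, then $\sum_j\langle C_j,PC_j\rangle$ is at most the sum of the $n$ largest eigenvalues of $P$.

## 3. Theoretical Results

We first state a result about groups and then apply it to networks. Proofs not given here are in the Appendix.

**Definition 5.** *The* agreement matrix *of regular groups $G,H$ on $S$ is the $G\times H$ matrix $M(g,h)=1-\Delta(g,h)$. Their* affinity *is $\alpha(G,H)=\frac1n\|M\|_*$.*

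The row $M(g,\cdot)$ is the distribution of the unique $h\in H$ with $hs=gs$, for a uniform $s\in S$. The same holds for columns, so $M$ is doubly stochastic. Geometrically, $\alpha$ is the mean cosine of the principal angles between the linear spans of $G$ and $H$.

**Theorem 6.** *If $G$ and $H$ are non-isomorphic regular groups on $S$, then $\alpha(G,H)<\frac12+\frac1\pi$. If moreover $n\ge100$, then*
$$\alpha(G,H)\le\frac12+\frac1n\cot\frac\pi n.$$

The proof shows that two non-isomorphic groups of high affinity almost share a subgroup of index two. Outside that subgroup, an extremal $M$ is half the biadjacency matrix of a union of cycles, whose spectrum produces the constant $\pi$. There is little room to spare, since a pair with no such subgroup comes close. The groups $C_9$ and $C_3\times C_3$, identified through ternary digits, have affinity $(5+4/\sqrt3)/9\approx0.812$, against $\frac12+\frac1\pi\approx0.818$.

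**Proposition 7.** *For all admissible $W$ and all regular $G,H$,*
$$\ell(W,G)+\ell(W,H)\ge1-\alpha(G',H').$$

Now set
$$\ell_*=\frac14-\frac1{2\pi},\qquad\ell_n=\frac14-\frac1{2n}\cot\frac\pi n,$$
so that $\ell_n$ decreases to $\ell_*$. Since $G'\simeq G$ and $H'\simeq H$, the last two statements give our main lower bound.

**Theorem 8.** *Let $G$ and $H$ be non-isomorphic regular groups on $S$, and let $W$ be admissible. Then*
$$\ell(W,G)+\ell(W,H)>2\ell_*.$$
*If $n\ge100$, then $\ell(W,G)+\ell(W,H)\ge2\ell_n$.*

To compare with the Hamming distance, note that $\frac1n\sum_{g,h}M(g,h)^2$ is the fraction of entries on which the two tables agree, averaged over the choice of identity element. By Ivanyos et al. (2012), this is at most $7/9$ for non-isomorphic groups. The Cauchy–Schwarz inequality then gives $\alpha\le\sqrt7/3$, which yields the constant $0.059$ mentioned in the introduction.

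### 3.1 Extension to Other Models

For unitary weights, the loss can be expressed without reference to the network.

**Proposition 9.** *If $W$ is unitary, then*
$$\ell(W,G)=\frac1{n^2}\;\mathbb E_{g\in G}\sum_i\;\min_{Z\in\mathbb C^{d_i\times d_i}}\;\sum_{s\in S}\|W_i(gs)-W_i(s)Z\|^2.\tag{1}$$

Define the *relative defect* $\varepsilon(W,G)$ as the square root of the right-hand side of (1), with $Z$ restricted to unitary matrices. It is a relative error because $\sum_{i,s}\|W_i(s)\|^2=n^2$. By Proposition 9,
$$\ell(W,G)\le\varepsilon(W,G)^2.\tag{2}$$

The recovery theorem of Marchetti et al. (2024) uses the model only to bound such a defect. For unitary $W$, its hypothesis implies that every minimum over unitary $Z$ is below $1/(2n)$. It therefore requires $\varepsilon<1/(\sqrt2\,n)$, and hence $\ell<1/(2n^2)$.

### 3.2 The Extremal Example

Let $n=2m$ with $m$ even, and let $S=\mathbb Z/n\mathbb Z$. Let $G\simeq C_n$ be the group of translations. Let $H\simeq C_m\times C_2$ be generated by $s\mapsto s+2$ and by the involution exchanging $2j$ with $2j+1$ for all $j$. Both groups are regular, and $H$ is not cyclic because $m$ is even.

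We use $n$ scalar neurons, indexed by a sign and a frequency $\xi=2\pi a/m$, where $a$ is an integer with $-m/2<a\le m/2$:
$$W_{\xi,\pm}(2j)=e^{\sqrt{-1}\,j\xi},\qquad W_{\xi,\pm}(2j+1)=\pm e^{\sqrt{-1}\,(j+1/4)\xi}.$$
Replacing $1/4$ by $1/2$ gives the harmonics of $G$, and replacing it by $0$ gives those of $H$.

**Theorem 10.** *The weights above are unitary, equal $1$ at the identity element $0\in S$, and satisfy*
$$\ell(W,G)=\ell(W,H)=\ell_n.$$
*Moreover, $\varepsilon(W,G)=\varepsilon(W,H)$, and this value tends to $(1-2\sqrt2/\pi)^{1/2}=0.3157\ldots$ as $n\to\infty$.*

These weights satisfy exactly the unitarity and normalization hypotheses of Marchetti et al. (2024). They also show that the bounds for $n\ge100$ in Theorems 6 and 8 are attained whenever $4$ divides $n$.

### 3.3 Group Recovery

Given $W$, let $\widehat G$ be a regular group on $S$ minimizing $\ell(W,\cdot)$.

**Corollary 11.** *Let $G$ be regular. Then $\widehat G\simeq G$ under any one of the following conditions:*

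- *$W$ is admissible and $\ell(W,G)\le\ell_*$.*
- *$W$ is admissible, $n\ge100$, and $\ell(W,G)<\ell_n$.*
- *$W$ is unitary and $\varepsilon(W,G)\le0.301$.*

*Conversely, suppose $4$ divides $n$. Then every randomized procedure that sees only $W$ fails to return the isomorphism class of the group, with probability at least $1/2$, on some instance with unitary weights and loss $\ell_n$. Consequently, $\ell_*$ cannot be replaced by any larger constant, and $0.301$ cannot be replaced by $0.316$.*

**Proof.** By (2), the third condition implies the first. Since $\ell(W,\widehat G)\le\ell(W,G)$, Theorem 8 forces $\widehat G\simeq G$ under either of the first two. For the converse, the two instances of Theorem 10 have the same input and different correct answers. ∎

**Remark 12.** At constant loss, recovery can only be asked for up to isomorphism. Let $n>4$, let $W$ be the Fourier transform of $H$, and let $G=\sigma H\sigma^{-1}$ for a transposition $\sigma$. Then $\Delta(\sigma h\sigma^{-1},h)\le4/n<1$ for all $h\in H$. If $G$ were equal to $H$, then $\sigma$ would lie in the regular group $H'$, which is impossible because $\sigma$ has fixed points. Yet (1) gives $\ell(W,H)=0$ and $\ell(W,G)\le8/n$. The labelled table is thus ambiguous already at loss $8/n$.

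## 4. Conclusions, Limitations, and Future Work

We have located the exact point at which the weights of a Power-Spectral Network cease to determine its symmetry group. The tolerable loss does not shrink with the group, and the obstruction is the confusion between $C_n$ and $C_{n/2}\times C_2$.

Our results concern the information contained in the weights. The estimator $\widehat G$ uses exhaustive search, and we do not know whether the threshold can be reached in polynomial time. We also do not claim that training produces the extremal weights.

Three further thresholds remain undetermined: the one for small orders or orders not divisible by $4$, the one for the relative defect, which lies between $0.301$ and $0.316$, and the one for the losses of Spectral Networks of higher order.

## References

- M. Ben-Or, D. Coppersmith, M. Luby and R. Rubinfeld. Non-abelian homomorphism testing, and distributions close to their self-convolutions. *Random Structures & Algorithms* 32:49–70, 2008.
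- B. G. Bodmann and R. Sabnam. Single-orbit recovery of groups via an optimization principle. arXiv:2609.28301, 2026.
- A. Drápal. How far apart can the group multiplication tables be? *European J. Combin.* 13:335–343, 1992.
- A. Drápal. Non-isomorphic 2-groups coincide at most in three quarters of their multiplication tables. *European J. Combin.* 21:301–321, 2000.
- A. Drápal. Cyclic and dihedral constructions of even order. *Comment. Math. Univ. Carolin.* 44:593–614, 2003.
- A. Drápal and N. Zhukavets. On multiplication tables of groups that agree on half of the columns and half of the rows. *Glasgow Math. J.* 45:293–308, 2003.
- K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA* 35:652–655, 1949.
- J. He, L. Wang, F. Zhang, S. Chen and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026.
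- G. Ivanyos, F. Le Gall and Y. Yoshida. On the distance between non-isomorphic groups. *European J. Combin.* 33, 2012. arXiv:1107.0133.
- X. Li, Y. Shi and I. Gutman. *Graph Energy*. Springer, 2012.
- G. L. Marchetti, C. J. Hillar, D. Kragic and S. Sanborn. Harmonics of learning: universal Fourier features emerge in invariant networks. *COLT*, 2024. arXiv:2312.08550.
- G. L. Marchetti, D. Kunin, A. Myers, F. Acosta and N. Miolane. Sequential group composition: a window into the mechanics of deep learning. arXiv:2602.03655, 2026.
- S. Sanborn, C. Shewmake, B. Olshausen and C. Hillar. Bispectral neural networks. *ICLR*, 2023.
- A. Soleymani, B. Tahmasebi, P. Jaillet and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.
- P. Vojtěchovský and I. M. Wanless. Closest multiplication tables of groups. *J. Algebra* 353, 2012. arXiv:1509.05660.

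## Appendix A. Proofs of Theoretical Results

We use the Dirichlet identity
$$1+2\sum_{j=1}^J\cos(2jx)=\frac{\sin((2J+1)x)}{\sin x}.\tag{3}$$
A function $f$ on a finite group is *subadditive* if $f(gh)\le f(g)+f(h)$. Averaging $f(g)\le f(h)+f(h^{-1}g)$ over $h$ shows that such a function satisfies
$$\max f\le2\,\mathbb Ef.\tag{4}$$

### A.1 Proof of Theorem 6

The first step converts a large trace norm into closeness in Hamming distance. Define
$$\psi(u)=\begin{cases}0.9\,u&0\le u\le2/9,\\1.62\,u(1-u)-0.08&2/9\le u\le1/2,\\0.325&u\ge1/2.\end{cases}$$
The pieces have matching values and derivatives, so $\psi$ is concave and non-decreasing. We record the exact values $\psi(2/9)=0.2$, $\psi(1/4)=0.22375$ and $\psi(1/3)=0.28$.

**Lemma 13.** *For all regular $G,H$,*
$$1-\alpha(G,H)\ge\tfrac12\,\mathbb E_{g\in G}\,\psi(\Delta(g,H))+\tfrac12\,\mathbb E_{h\in H}\,\psi(\Delta(h,G)).$$

**Proof.** The singular values of $M$ lie in $[0,1]$, and on this interval
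$$0.28+0.99x^2-0.27x^4-x=\tfrac1{100}(3x-2)^2(1-x)(3x+7)\ge0.$$
Hence
$$1-\alpha\ge0.72-\frac{0.99}n\operatorname{tr}(MM^\top)+\frac{0.27}n\operatorname{tr}\big((MM^\top)^2\big).$$
The last trace is the sum of the non-negative terms $M(g_1,h_1)M(g_2,h_1)M(g_2,h_2)M(g_1,h_2)$. Keeping only those with $g_1=g_2$ or $h_1=h_2$ gives
$$\operatorname{tr}\big((MM^\top)^2\big)\ge\sum_g\|M(g,\cdot)\|_2^4+\sum_h\|M(\cdot,h)\|_2^4-\sum_{g,h}M(g,h)^4.$$
Therefore $1-\alpha$ is at least the average, over the $2n$ rows and columns $p$ of $M$, of
$$\gamma(p)=0.72-0.99\,q+0.27\Big(2q^2-\sum_jp_j^4\Big),\qquad q=\sum_jp_j^2.$$

It remains to show that $\gamma(p)\ge\psi(\delta)$ for every probability vector $p$ with largest entry $m=1-\delta$. Put $y=m\delta$ and $\rho=q-m^2$. Then $\rho\le\delta^2$, so $1-q\ge2y$.

*Case $\delta\le1/20$.* Since $\sum_jp_j^4\le q^2$,
$$\gamma\ge0.45(1-q)+0.27(1-q)^2\ge0.9y+1.08y^2=0.9\delta+\delta^2(1.08m^2-0.9)\ge0.9\delta.$$

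*Case $1/20\le\delta\le1/2$.* Since $\sum_jp_j^4\le m^4+\rho^2$,
$$\gamma\ge0.72-0.99(m^2+\rho)+0.27(m^4+4m^2\rho+\rho^2).$$
The right-hand side decreases in $\rho\in[0,\delta^2]$, because $4m^2+2\delta^2\le3.615<0.99/0.27$. Evaluating it at $\rho=\delta^2$ gives $\gamma\ge0.9y+1.62y^2$. For $\delta\le2/9$, this equals $0.9\delta+\delta^2(1.62m^2-0.9)\ge0.9\delta$. For $\delta\ge2/9$, it equals $\psi(\delta)+1.62(y-2/9)^2$.

*Case $\delta\ge1/2$.* Here $q\le1/2$ and $\sum_jp_j^4\le q/4$. Thus $\gamma\ge0.72-1.0575q+0.54q^2$. This expression decreases on $[0,1/2]$, so $\gamma\ge0.32625>\psi(\delta)$. ∎

From now on, write $\delta(g)=\Delta(g,H)$. This function is subadditive on $G$.

**Lemma 14.** *Let $G,H$ be regular, and let $K\subseteq G$ be a subgroup on which $\delta<1/3$. Then the map $\theta\colon K\to H$ sending each element to its nearest element of $H$ is an injective homomorphism.*

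**Proof.** We have $\Delta(\theta(k)\theta(l),\theta(kl))\le\delta(k)+\delta(l)+\delta(kl)<1$, so these two elements of $H$ coincide. If $\theta(k)=1$, then $\Delta(k,1)<1$, so $k=1$. ∎

Next, we turn the failure of isomorphism into a large subset of $S$ whose displacement is controlled by $\delta$.

**Lemma 15.** *If $G\not\simeq H$, then there is $T\subseteq S$ with $1/3\le|T|/n\le1/2$ such that $|gT\,\triangle\,T|\le2n\,\delta(g)$ for all $g\in G$.*

**Proof.** Since $G'\not\simeq H'$, Lemma 14 applied to these groups provides $b\in G'$ with $\Delta(b,H')\ge1/3$. The sets $S_a=\{s:bs=as\}$, for $a\in H'$, partition $S$ and have density at most $2/3$.

Some union $T$ of them has density in $[1/3,2/3]$. Indeed, either a single part does, or all parts have density below $1/3$ and can be added one at a time. Passing to the complement if needed, the density is at most $1/2$.

Let $h\in H$ be nearest to $g$. All but at most $2n\delta(g)$ points $s$ satisfy both $gs=hs$ and $gbs=hbs$. If such a point lies in $S_a$, then
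$$bgs=gbs=hbs=has=ahs=ags,$$
so $gs\in S_a$ as well. Hence $s\in T$ if and only if $gs\in T$ for all these points. ∎

**Lemma 16.** *Suppose that $G\not\simeq H$ and $\mathbb E_G\,\psi(\delta)\le0.182$. Then $G$ has a subgroup $K$ of index two such that $\delta<2/9$ on $K$ and $\mathbb E_K\,\delta<0.1$.*

**Proof.** Take $T$ from Lemma 15, and write its density as $t=\frac12-z$ with $0\le z\le\frac16$. Let
$$u(g)=\frac{|gT\,\triangle\,T|}{2n}=t-\frac{|gT\cap T|}n.$$
Then $0\le u\le t$ and $u\le\delta$. By regularity, $\mathbb Eu=t-t^2=\frac14-z^2$.

The chords of $\psi$ over $[0,\frac14]$ and $[\frac14,t]$ have slopes $0.895$ and $0.405+1.62z$. By concavity,
$$\psi(u)\ge0.22375+(0.65+0.81z)\big(u-\tfrac14\big)-(0.245-0.81z)\big|u-\tfrac14\big|.$$
If $\mathbb E|u-\frac14|\le\frac16$, then averaging gives
$$\mathbb E\,\psi(\delta)\ge0.22375-\tfrac{0.245}6+z\,(0.135-0.65z-0.81z^2)>0.1829,$$
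because the bracket is positive on $[0,\frac16]$. This contradicts the hypothesis. Hence the function
$$w=\min\big(u,\tfrac12-u\big)=\tfrac14-\big|u-\tfrac14\big|$$
has mean below $1/12$.

Let $F\colon S\to\{\pm1\}$ equal $1$ exactly on $T$. Then $w(g)=\frac12\min_{\chi=\pm1}\Delta(gF,\chi F)$. Let $\chi(g)$ be a minimizing sign. The triangle inequality gives
$$\tfrac12\,\Delta\big(g_1g_2F,\;\chi(g_1)\chi(g_2)F\big)\le w(g_1)+w(g_2).$$
So $w$ is subadditive, and $w<1/6$ everywhere by (4). Moreover, $\chi$ is a homomorphism. Otherwise, for some $g_1,g_2$, we would have
$$\tfrac12=\tfrac12\Delta(F,-F)\le w(g_1)+w(g_2)+w(g_1g_2)<\tfrac12.$$

Let $K=\ker\chi$. Then $u<1/6$ on $K$ and $u>1/3$ outside $K$. Since $\mathbb Eu\ge2/9$, the subgroup $K$ is proper, and so has index two.

Outside $K$ we have $\psi(\delta)\ge\psi(1/3)=0.28$. It follows that $\mathbb E_K\,\psi(\delta)\le0.364-0.28=0.084$. The function $\psi\circ\delta$ is subadditive, since $\psi$ is concave, non-decreasing and vanishes at $0$. By (4), it is at most $0.168<\psi(2/9)$ on $K$. Thus $\delta<2/9$ on $K$, and $\mathbb E_K\,\delta\le0.084/0.9<0.1$. ∎

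A small relabelling of $S$ now places $K$ inside $H$. We need a precise lower bound on the displacement of $K$ in terms of the size of this relabelling.

**Lemma 17.** *For $K$ as in Lemma 16, there are $\beta\in[0,1/8]$ and a permutation $\sigma$ of $S$ such that*
$$\sigma K\sigma^{-1}\subseteq H,\qquad\Delta(\sigma,1)=\beta/2,\qquad\mathbb E_K\,\delta\ge\beta(1-\beta).$$

**Proof.** Let $\theta\colon K\to H$ be given by Lemma 14, and let $O_1,O_2$ be the orbits of $K$. Call a map $f\colon O_j\to S$ equivariant if $f(ks)=\theta(k)f(s)$ for all $k\in K$ and $s\in O_j$. Such a map is a bijection onto an orbit of $\theta(K)$. It is determined by its value at any one point, and that value can be chosen freely.

Each $s\in O_j$ is therefore fixed by exactly one equivariant map, so the fixed-point sets of these maps partition $O_j$. The points $s$ and $ks$ lie in the same part if and only if $ks=\theta(k)s$. Let $\epsilon_j$ be the probability that two independent uniform points of $O_j$ lie in different parts. Then $\mathbb E_K\,\delta=(\epsilon_1+\epsilon_2)/2$.

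Let the largest part occupy a fraction $1-\eta_j$ of $O_j$, and set $\beta=\eta_1+\eta_2$. We have $\epsilon_j\ge\eta_j$, which gives $\beta<0.2$. We also have $\epsilon_j\ge2\eta_j(1-\eta_j)$, which gives $\mathbb E_K\,\delta\ge\beta(1-\beta)$. Together these imply $0.8\beta<0.1$.

Define $\sigma$ on each $O_j$ as the equivariant map fixing the largest part. It moves exactly $\beta n/2$ points, so its image has more than $n/2$ elements. The two orbits are thus sent to different orbits of $\theta(K)$. Hence $\sigma$ is a permutation, and $\sigma k\sigma^{-1}=\theta(k)$. ∎

The next lemma describes the agreement matrix when the subgroup is shared exactly.

**Lemma 18.** *Let $G_0\not\simeq H$ be regular groups with a common subgroup $K_0$ of index two. Let $N$ consist of the rows of their agreement matrix indexed by $G_0\setminus K_0$. Then the columns of $N$ indexed by $K_0$ vanish. The remaining block is $1/r$ times the biadjacency matrix of an $r$-regular bipartite graph $X$ on $n$ vertices. Either $r\ge3$, or $r=2$ and every cycle of $X$ has length divisible by $4$.*

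**Proof.** The first claim holds because distinct elements of $G_0$ agree nowhere. Join $g\in G_0\setminus K_0$ to $h\in H\setminus K_0$ in $X$ when $N(g,h)>0$. The maps $g\mapsto kgl$, for $k,l\in K_0$, and the map $g\mapsto g^{-1}$ act on both sides of $X$ and preserve the entries of $N$.

We claim that the group they generate is transitive on edges. Fix points $s_1,s_2$ in the two orbits $O_1,O_2$ of $K_0$, and note that all elements outside $K_0$ exchange these orbits. Given an edge $(g,h)$, choose $s$ with $gs=hs$. After inverting both $g$ and $h$ if necessary, we may assume $s\in O_1$. Choose $k,l\in K_0$ with $ls_1=s$ and $kgs=s_2$. Then $kgl$ and $khl$ are the unique elements of $G_0$ and $H$ sending $s_1$ to $s_2$, which proves the claim.

All non-zero entries of $N$ are therefore equal. Since the block is doubly stochastic, $X$ is $r$-regular for some $r$, and these entries equal $1/r$. If $r=2$, then all cycles have the same even length.

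Suppose that $r=1$, or that $r=2$ and this length is not divisible by $4$. Let $\lambda$ send each vertex to its unique neighbour in the first case, and to the opposite vertex of its cycle in the second. In both cases $\lambda$ maps $G_0\setminus K_0$ bijectively onto $H\setminus K_0$, and it commutes with all automorphisms of $X$. Hence
$$\lambda(kgl)=k\lambda(g)l,\qquad\lambda(g^{-1})=\lambda(g)^{-1}.$$
If $g_1,g_2\in G_0\setminus K_0$ and $k=g_1g_2$, then $\lambda(g_1)=\lambda(kg_2^{-1})=k\lambda(g_2)^{-1}$. That is, $\lambda(g_1)\lambda(g_2)=g_1g_2$. Extending $\lambda$ by the identity on $K_0$ thus gives an isomorphism $G_0\simeq H$, a contradiction. ∎

For the remainder of this subsection, let $n\ge100$ and $c=\frac2n\cot\frac\pi n$. The inequality $\cot x\ge\frac1x-0.35x$, valid for $0<x\le\pi/100$, gives
$$c\ge\frac2\pi-\frac{2.2}{n^2}>0.636.\tag{5}$$
The last lemma bounds how much trace norm can be gained by perturbing $N$. What matters is that the coefficient of $\beta$ is smaller than $1$.

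**Lemma 19.** *Let $N$ be as in Lemma 18. Let $P$ be a matrix whose rows are probability vectors, each within total variation distance $\beta\le1/8$ of the corresponding row of $N$. Then*
$$\|P\|_*\le\frac n2\Big(c+\frac34\beta\Big).$$

**Proof.** Let $C$ be the entrywise minimum of $P$ and $N$. The non-negative matrices $P-C$ and $N-C$ have the same sum of entries $\mu\le n\beta/2$. In particular, $\|P\|_*\le\|C\|_*+\mu$.

If $r\ge3$, each row of $C$ has Euclidean norm at most $1/\sqrt3$. Then $\|P\|_*\le\frac n2(1/\sqrt3+\beta)$, which suffices because $1/\sqrt3+\beta/4<0.61<c$.

Now let $r=2$. For a bipartite graph $Y$, let $E(Y)$ be the trace norm of its biadjacency matrix. It equals the sum of the positive eigenvalues of $Y$, and is additive over connected components.

A cycle with $v\le n$ vertices has eigenvalues $2\cos(2\pi j/v)$ for $0\le j<v$. If $4$ divides $v$, then (3) gives $E=2\cot(\pi/v)$. This is at most $cv$, since $x\cot x$ is decreasing.

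A path with $2\le v\le n$ vertices has eigenvalues $2\cos(2jx)$ for $1\le j\le v$, where $x=\pi/(2v+2)\le\pi/6$. By (3), $E\le1/\sin x-1$. The function $1/\sin x-1/x$ is increasing, so it is at most $2-6/\pi$ here. Using (5),
$$E\le\frac{2v}\pi-\Big(\frac4\pi-1\Big)\le cv+0.022-0.273\le cv-\frac14.$$
The bound $E\le cv-\frac14$ also holds for an isolated vertex.

Deleting $j$ edges from $X$ leaves some intact cycles and exactly $j$ paths, counting isolated vertices as paths. The resulting graph $Y$ therefore satisfies $E(Y)\le cn-j/4$.

Choose $Y$ at random by keeping each edge $(g,h)$ with probability $2C(g,h)$. The expected biadjacency matrix, padded with zero columns, is $2C$. The expected number of deleted edges is $2\mu$. By convexity, $2\|C\|_*\le cn-\mu/2$. Hence $\|P\|_*\le cn/2+3\mu/4$, which gives the claim. ∎

**Proof of Theorem 6.** Let $n\ge100$, and suppose for contradiction that $\alpha(G,H)>(1+c)/2$. By (5), $1-\alpha<0.182$. By Lemma 13, after exchanging $G$ and $H$ if necessary, we have $\mathbb E_G\,\psi(\delta)\le0.182$. Take $K$, $\sigma$ and $\beta$ from Lemmas 16 and 17. Every $g\in G$ satisfies
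$$\Delta(g,\sigma g\sigma^{-1})\le\beta.\tag{6}$$
We bound the rows of $M$ outside and inside $K$ separately.

Apply Lemma 18 to $G_0=\sigma G\sigma^{-1}$ and $K_0=\sigma K\sigma^{-1}$. By (6) and the description of rows following Definition 5, the row $M(g,\cdot)$ is within total variation distance $\beta$ of $N(\sigma g\sigma^{-1},\cdot)$ for each $g\notin K$. By Lemma 19, these rows form a matrix of trace norm at most $\frac n2(c+\frac34\beta)$.

For $k\in K$, (6) gives $\delta(k)\le\beta$. Thus
$$\|M(k,\cdot)\|_2\le\sqrt{1-2\delta(k)(1-\delta(k))}\le1-(1-\beta)\,\delta(k).$$
By Lemma 17, these rows form a matrix of trace norm at most
$$\frac n2\big(1-\beta(1-\beta)^2\big)\le\frac n2\Big(1-\frac34\beta\Big),$$
where we used $(7/8)^2>3/4$.

Adding the two bounds, the terms in $\beta$ cancel and $\|M\|_*\le\frac n2(1+c)$. This contradiction proves the theorem for $n\ge100$.

For arbitrary $n$, pick a prime $p>100$ not dividing $n$. The groups $G\times C_p$ and $H\times C_p$ act regularly on $S\times C_p$. They are not isomorphic, since their elements of order prime to $p$ form copies of $G$ and $H$. Their agreement matrix is $M\otimes I$, so
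$$\alpha(G,H)\le\frac12+\frac1{np}\cot\frac\pi{np}<\frac12+\frac1\pi.\qquad∎$$

### A.2 Proof of Proposition 7

**Proof.** Write the polar decomposition as $W=\sqrt n\,QA$, where $Q$ is a unitary operator and $A\succeq I$. Use $Q$ to identify $\mathbb C^S$ with $\bigoplus_i\mathbb C^{d_i\times d_i}$. Let $\mathcal L$ and $\mathcal R$ be the spaces of operators given by blockwise left and right matrix multiplication.

Let $B_{iab}$ act on the $i$-th block as left multiplication by $\sqrt{n/d_i}$ times the matrix unit $E_{ab}$, and as zero on the other blocks. These $n$ operators form an orthonormal basis of $\mathcal L$ for $\langle\cdot,\cdot\rangle_\tau$. Moreover,
$$\langle x,AB_{iab}Ax\rangle=\sqrt{d_i/n}\;\varphi_i(W,x)_{ba}.$$
Summing over this basis,
$$\sum_i\|\varphi_i(W,x)-\varphi_i(W,y)\|^2=n\sum_B\big|\langle x,ABAx\rangle-\langle y,ABAy\rangle\big|^2.\tag{7}$$

A standard complex Gaussian vector satisfies $\mathbb E|\langle x,Cx\rangle|^2=|\operatorname{tr}C|^2+n\|C\|_\tau^2$. For $A=I$ and independent $x,y$, the expectation of (7) is therefore $2n^3$, as stated after Definition 4.

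For $y=gx$, we use that $C-g^{-1}Cg$ is traceless and that $\mathbb E_g\|C-g^{-1}Cg\|_\tau^2=2\|C-\Pi_GC\|_\tau^2$. This gives
$$\ell(W,G)=\frac1n\sum_B\big\|(1-\Pi_G)(ABA)\big\|_\tau^2.\tag{8}$$
The sum is the same for every orthonormal basis of $\mathcal L$.

Since $A\succeq I$, the map $B\mapsto ABA$ does not decrease norms. By the singular value decomposition, it sends some orthonormal basis of $\mathcal L$ to $t_1C_1,\dots,t_nC_n$, with $t_j\ge1$ and the $C_j$ orthonormal. Applying (8) to both groups in this basis,
$$\ell(W,G)+\ell(W,H)\ge2-\frac1n\sum_j\big\langle C_j,(\Pi_G+\Pi_H)C_j\big\rangle_\tau.$$

The operator $\Pi_G+\Pi_H$ has the same non-zero eigenvalues as the Gram matrix of the concatenated orthonormal families $G'$ and $H'$. That matrix is
$$\begin{pmatrix}I&M'\\M'^\top&I\end{pmatrix},$$
where $M'$ is the agreement matrix of $G'$ and $H'$. Its eigenvalues are $1$ plus or minus the singular values of $M'$, so the $n$ largest sum to $n+\|M'\|_*$. Fan's principle now gives the claim. ∎

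### A.3 Proof of Proposition 9

**Proof.** We keep the notation of Appendix A.2, with $A=I$. Consider the map $\Pi_{\mathcal R}(C)=\frac1n\sum_BBCB^\dagger$, where $B$ runs over the $B_{iab}$. It annihilates the components of $C$ between different blocks. On the $i$-th block, viewed as $\mathbb C^{d_i}\otimes\mathbb C^{d_i}$, it sends $Y\otimes Z$ to $\frac{\operatorname{tr}Y}{d_i}I\otimes Z$. It is therefore the orthogonal projection onto $\mathcal R$. By (8) and cyclicity of the trace,
$$1-\ell(W,G)=\mathbb E_g\,\frac1n\sum_B\langle B,g^{-1}Bg\rangle_\tau=\mathbb E_g\,\langle g,\Pi_{\mathcal R}\,g\rangle_\tau.$$
Thus $\ell(W,G)$ is the mean squared distance from $g$ to $\mathcal R$. If $R\in\mathcal R$ is right multiplication by $(Z_i)_i$, then evaluating on the canonical basis of $\mathbb C^S$ gives
$$\|g-R\|_\tau^2=\frac1{n^2}\sum_i\sum_s\|W_i(gs)-W_i(s)Z_i\|^2.$$
Minimizing over the $Z_i$ proves (1). ∎

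### A.4 Proof of Theorem 10

**Proof.** Each neuron has squared norm $n$ and equals $1$ at $s=0$. Neurons with different frequencies are orthogonal on the even points and on the odd points separately. For equal frequencies and opposite signs, the even and odd contributions cancel. Hence $W$ is unitary.

For a neuron $W_i$ and a permutation $g$, put
$$\kappa_i(g)=\Big|\frac1n\sum_s\overline{W_i(s)}\,W_i(gs)\Big|.$$
The minimum in (1) equals $n(1-\kappa_i(g)^2)$. When $Z$ is restricted to the unit circle, it equals $2n(1-\kappa_i(g))$.

Let $K$ be the group of even translations, which has index two in both $G$ and $H$. Translation by $2$ multiplies $W_{\xi,\pm}$ by $e^{\sqrt{-1}\,\xi}$. So $\kappa_i=1$ on $K$, and $\kappa_i$ is constant on $G\setminus K$ and on $H\setminus K$. Evaluating at translation by $1$ and at the involution, respectively, these two constants are
$$\tfrac12\big|e^{\sqrt{-1}\,\xi/4}+e^{3\sqrt{-1}\,\xi/4}\big|=\cos\frac\xi4,\qquad\tfrac12\big|e^{\sqrt{-1}\,\xi/4}+e^{-\sqrt{-1}\,\xi/4}\big|=\cos\frac\xi4.$$
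By Proposition 9 and (3), the loss with respect to either group is
$$\frac12\,\mathbb E_\xi\sin^2\frac\xi4=\frac14-\frac1{4m}\sum_{-m/2<a\le m/2}\cos\frac{\pi a}m=\frac14-\frac1{2n}\cot\frac\pi n.$$
Likewise, the squared relative defect for either group is $1-\mathbb E_\xi\cos(\xi/4)$. As $n\to\infty$, this converges to
$$1-\frac1{2\pi}\int_{-\pi}^\pi\cos\frac\xi4\,d\xi=1-\frac{2\sqrt2}\pi.\qquad∎$$
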